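# Motion planning with sampled inputs for a moving cantilever beam with a tip-mass: worst, typical and best sampling periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undamped non-uniform Euler-Bernoulli beam which carries a tip-mass and is clamped to a cart whose position is the input. Chatterjee, Batra and Natarajan showed that smooth inputs move this beam exactly from rest to rest in any time $T$, and implemented one such input with a sampling period of 20 ms. In this paper we determine how much of their result survives sampling. Let $\mathcal E$ be the least terminal error, in the energy norm, over all piecewise linear inputs with sampling period $h$, however large these inputs are. We prove that, as $h\to0$, $\mathcal E=h^{1/2+o(1)}$ for the worst periods and $\mathcal E=h^{1+o(1)}$ for most periods. We then construct periods, tied to the Talbot time $\Theta$ of the beam, for which $\mathcal E\le\exp(-c(T/\Theta)\log^2(1/h))$. We show that no small period does better, apart from the value of the absolute constant $c$. These last two results hold for all but finitely many values of the tip-mass, and they hold for the experimental beam. For a fixed period and $N\to\infty$ samples, the error is $N^{-2+o(1)}$ for almost every $h$. It is $\exp(-(1+o(1))N\log N/r)$, with an explicit integer $r$, when $h/\Theta$ is rational and two non-degeneracy conditions hold. We prove versions of these results for splines of every degree.

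*Key words:* Aliasing, coupled PDE-ODE model, motion planning, non-uniform beam, sampled input, Talbot effect.

## 1 Introduction

We study a beam which is clamped to a moving cart at $x=L$ and carries a rigid body at $x=0$. Its displacement $w$ satisfies

$$\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0,\tag{1.1}$$
$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\tag{1.2}$$
$$Jw_{xtt}(0,t)-EI(0)w_{xx}(0,t)=0,\tag{1.3}$$
$$w(L,t)=f(t),\qquad w_x(L,t)=0.\tag{1.4}$$

The density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^4[0,L]$. The body has mass $m>0$ and moment of inertia $J>0$, and the cart position $f$ is the input.

Chatterjee, Batra and Natarajan [6] proved by the flatness technique that (1.1)-(1.4) can be transferred exactly between any two steady-states in any time $T>0$. Their input is a smooth function. Their experiment, however, commands only the displacement of the cart over successive intervals of 20 ms. If the cart moves uniformly during each interval, then the input applied is piecewise linear.

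We ask how accurate the transfer can be when the input is a spline of degree $k\ge1$ with sampling period $h$ and its coefficients are chosen optimally. The answer is governed by the arithmetic of $h/\Theta$, where

$$\Theta=\frac{\ell^2}{\pi},\qquad \ell=\int_0^L\Big(\frac{\rho(x)}{EI(x)}\Big)^{1/4}dx.\tag{1.5}$$

We call $\Theta$ the Talbot time of the beam. For fixed $T$ and $h\to0$, Theorem 4.3 describes the least terminal error as follows.

- For the worst periods it is $h^{k-1/2}$, up to logarithmic factors.
- For most periods it is $h^{2k-1+o(1)}$. In this case and the previous one, sampling an input from [6] already gives the optimal exponent.
- For the best periods its logarithm is comparable to $-(T/\Theta)\log^2(1/h)$. Every small $h$ lies within $O(h^{3/2})$ of such a period. This statement needs two explicit conditions, (A1) and (A2), which exclude at most finitely many values of $m$.

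Theorem 5.1 treats a fixed period and $N\to\infty$ samples. The error is $N^{1-3k+o(1)}$ for almost every $h$, and for no irrational $h/\Theta$ does it decay faster than every power of $N$. For rational $h/\Theta$, under (A1) and a non-resonance condition, it decays superexponentially, and we find the exact constant in the exponent.

For controllable finite-dimensional linear systems, sampling preserves controllability except at certain periods commensurate with differences of eigenvalues [12]. Fast sampling therefore costs no accuracy at all; see [4] for nonlinear systems. For the beam, commensurate periods turn out to be the favourable ones. Error estimates for sampled optimal controls of the heat equation are given in [17] and [18]. The work closest in spirit to ours is [18], where the error in the optimal time has order $h$ on a large set of periods and order $h^2$ along a special sequence. Aliasing in the sampled approximation of semigroup resolvents is studied in [5]. The contrast between rational and irrational times in free dispersive motion is the Talbot effect, see [2], and see [7] for the periodic beam. We know of no earlier lower bound for the terminal error of a beam under sampled inputs, and of no earlier construction with the rates above.

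Our proofs use several ideas from elsewhere. Placing multiple zeros at the natural frequencies comes from input shaping [16], and our multiplier is of Ingham's type [11]. For typical periods we use the second moment method, as in [15], with a counting argument modelled on [8, Lemma 1]. The best periods come from a divisibility argument in Gauss's first proof of quadratic reciprocity [9].

Section 2 expresses the terminal error through the aliased frequencies of the beam, and Section 3 studies their distribution. The main theorems are proved in Sections 4 and 5. In Section 6 we check their hypotheses for uniform beams and for the beam used in [6].

**Notations.** We write $\mathbf e(\theta)=e^{2\pi\mathrm i\theta}$ and $\operatorname{sinc}u=\sin u/u$. The distance from $\theta$ to $\mathbb Z$ is $\|\theta\|$, and an arc is an interval in $\mathbb R/\mathbb Z$. The triangular numbers are $\tau_n=n(n+1)/2$, $n\geq 0$. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless called absolute, they may depend on the beam, on $k$ and on the quantities held fixed. The relation $X\asymp Y$ means $cY\le X\le CY$. We use the Paley-Wiener and Phragmén-Lindelöf theorems, and Bernstein's inequality $\|Q'\|_\infty\le\kappa\|Q\|_\infty$ on $\mathbb R$ for functions of exponential type $\kappa$, see [3].

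## 2 Well-posedness and the terminal error

In this section we extend the well-posedness result of [6] to piecewise linear inputs and derive a formula for the terminal error. By linearity and translation invariance it suffices to consider the transfer from rest at $w=0$ to rest at $w=1$. All inputs are real-valued.

Let $\mathcal H=L^2(0,L)\times\mathbb R^2$, with the inner product $\langle\cdot,\cdot\rangle$ weighted by $\rho$, $m$ and $J$. Identify $u\in H^2(0,L)$ with $[u\ \ u(0)\ \ u_x(0)]\in\mathcal H$. The space $V=\{u\in H^2(0,L):u(L)=u_x(L)=0\}$, with squared norm $\int_0^L EIu_{xx}^2dx$, is densely and compactly embedded in $\mathcal H$. So $\mathcal H$ has an orthonormal basis of functions $u_n\in V$ which solve

$$(EIu_{xx})_{xx}=\omega^2\rho u,\quad (EIu_{xx})_x(0)=m\omega^2u(0),\quad EI(0)u_{xx}(0)=-J\omega^2u_x(0)\tag{2.1}$$

with $\omega=\omega_n>0$. The functions $u_n/\omega_n$ form an orthonormal basis of $V$. Define

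$$\nu_n=\frac{\Theta\omega_n}{2\pi},\qquad b_n=\frac{|(EIu_{n,xx})_x(L)|}{\omega_n}.$$

Let $\beta=(\rho/EI)^{1/4}$ and $S=\rho^{3/4}EI^{1/4}$. Regard them as functions of $\xi=\int_0^x\beta\in[0,\ell]$, with primes denoting $\xi$-derivatives. Put $\phi=S'/S$, $\psi=\beta'/\beta$, $\mu=S(0)/m$ and

$$\begin{gathered}W=\psi'-2\phi'-\psi^2+\phi\psi-\tfrac12\phi^2,\\ c_1=\mu-\frac14\int_0^\ell W\,d\xi,\qquad c_2=\frac{W(0)+W(\ell)}4+\mu\phi(0)-\mu^2,\\ \gamma=\frac18+\frac{c_1\ell}{\pi^2},\qquad d=\frac{c_2\ell^2}{\pi^3}.\end{gathered}\tag{2.2}$$

**Proposition 2.1.** The frequencies can be labelled in non-decreasing order by the integers $n\ge n_*$, for some $n_*\in\mathbb Z$, so that for some $n_0\geq1$ and all $n\ge n_0$,

$$\nu_n=\tau_n+\gamma+\frac dn+O(n^{-2}),\qquad b_n\asymp n.\tag{2.3}$$

The leading term is known [10]. Since we need the term $d/n$, we give a proof in Appendix A.

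**Remark 2.2.** Some of our results use the conditions

**(A1)** $d\ne0$;

**(A2)** $\tau_j+\gamma\ne0$ for all $j\ge0$.

Neither involves $J$. As a function of $1/m$, $d$ is a polynomial of degree exactly two, while $\gamma$ is affine, strictly increasing and hence bounded below. So for given $L$, $\rho$ and $EI$, both conditions hold for all but finitely many $m$. □

Let $f$ be absolutely continuous with $f(0)=0$, and let $\dot f$ have bounded variation and vanish outside $[0,T]$. As in [6, Definition 2.2], a weak solution starting from rest is a function $w\in C^1([0,T];\mathcal H)$ such that $w-f\in C([0,T];V)$, the initial displacement and velocity vanish, and

$$\frac d{dt}\langle w_t,u\rangle=-\int_0^LEIw_{xx}u_{xx}\,dx\qquad\forall\,u\in V.$$

Define the terminal error by

$$\operatorname{err}(f)^2=|f(T)-1|^2+\int_0^LEI(x)w_{xx}(x,T)^2dx+\|w_t(T)\|_{\mathcal H}^2.\tag{2.4}$$

It is equivalent to the distance from the target in the state-space of [6].

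**Proposition 2.3.** For each such $f$ there is a unique weak solution starting from rest. With $F(y)=\int\dot f(t)\,\mathbf e(-yt/\Theta)\,dt$,

$$\operatorname{err}(f)^2=|F(0)-1|^2+\sum_nb_n^2|F(\nu_n)|^2.\tag{2.5}$$

In particular, $\operatorname{err}(f)$ does not change if $T$ is increased.

**Proof.** For a weak solution, let $X_n=\langle w-f,u_n\rangle$ and $Y_n=\langle w_t,u_n\rangle$. Then $\dot X_n=Y_n-\langle1,u_n\rangle\dot f$ and $\dot Y_n=-\omega_n^2X_n$, so

$$Y_n(t)+\mathrm i\omega_nX_n(t)=-\mathrm i\omega_n\langle1,u_n\rangle\int_0^te^{\mathrm i\omega_n(t-s)}\dot f(s)\,ds.$$

This proves uniqueness. The integral is $O(1/\omega_n)$ uniformly in $t$, and $\sum\langle1,u_n\rangle^2<\infty$. Hence the series $\sum X_nu_n$ and $\sum Y_nu_n$ defined by this formula converge uniformly in $V$ and $\mathcal H$, respectively, and $w=f+\sum X_nu_n$ is a weak solution. Integrating the ODE in (2.1) gives $\omega_n|\langle1,u_n\rangle|=b_n$. Now (2.5) is Parseval's identity. ∎

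**Definition 2.4.** Fix $k\ge1$. Let $B_k$ be the $k$-fold convolution of $h^{-1}\mathbf 1_{[0,h)}$ with itself. The set $\mathcal S(h,N)$ of sampled inputs consists of the functions $f$ with $f(0)=0$ and

$$\dot f(t)=\sum_{j=0}^{N-1}a_jB_k(t-jh),\qquad a_j\in\mathbb R.$$

We put $\mathcal E(h,N)=\inf\{\operatorname{err}(f):f\in\mathcal S(h,N)\}$ and always write $\alpha=h/\Theta$.

These inputs are $C^{k-1}$ splines of degree $k$ which are constant for $t\ge(N+k-1)h$. For $k=1$ they are the piecewise linear inputs, and $a_j$ is the displacement of the cart over $[jh,(j+1)h]$. Clearly $\mathcal E(h,N)$ is non-increasing in $N$.

To $f\in\mathcal S(h,N)$ we associate $P(\theta)=\sum_ja_j\mathbf e(-j\theta)$. Note that $|P|$ is even on $\mathbb R$. Equation (2.5) becomes

$$\operatorname{err}(f)^2=|P(0)-1|^2+\sum_nb_n^2\operatorname{sinc}^{2k}(\pi\alpha\nu_n)\,|P(\alpha\nu_n)|^2.\tag{2.6}$$

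From (2.3) and (2.6) we get, for $n\ge n_0$ and $\alpha\nu_n\notin\mathbb Z$,

$$|P(\pm\alpha\nu_n)|\le Cn^{2k-1}\Big(\frac\alpha{\|\alpha\nu_n\|}\Big)^k\operatorname{err}(f).\tag{2.7}$$

Since $|P(0)|\ge1-\operatorname{err}(f)$, we also have

$$|P(0)|\le X\operatorname{err}(f)\quad\forall f\in\mathcal S(h,N)\qquad\Longrightarrow\qquad\mathcal E(h,N)\ge\frac1{1+X}.\tag{2.8}$$

All our lower bounds follow from (2.7) and (2.8).

We call $g\in C^\infty(\mathbb R)$ an *exact input on* $[0,T']$ if $g(0)=0$, $\dot g$ is supported in $[0,T']$ and $\operatorname{err}(g)=0$. The last condition says that $G(y)=\int\dot g(t)\mathbf e(-yt/\Theta)dt$ satisfies $G(0)=1$ and $G(\nu_n)=0$ for all $n$. The inputs of [6, Theorem 4.3 and Remark 4.4] for our transfer are exact. If $Nh\ge T'$, let $g_h\in\mathcal S(h,N)$ be the input with $a_j=g((j+1)h)-g(jh)$.

**Proposition 2.5.** Let $g$ be an exact input and let $y_{n,l}=\nu_n-l/\alpha$. Then, with $C$ independent of $g$ and $h$,

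$$\operatorname{err}(g_h)^2\le C\sum_n\nu_n^{1-2k}\Big(\sum_{l\ne0}|y_{n,l}|^k|G(y_{n,l})|\Big)^2.\tag{2.9}$$

If $\alpha\le1$ and $D_n=\min_{l\ne0}|y_{n,l}|$, then for each $A>0$,

$$\operatorname{err}(g_h)^2\le C_{A,g}\sum_n\nu_n^{1-2k}(1+D_n)^{-A}.\tag{2.10}$$

**Proof.** Clearly $P(0)=1$. The Poisson summation formula applied to $g(\cdot+h)-g$ gives

$$|P(\alpha y)|\le\sum_{l\in\mathbb Z}|G(y-l/\alpha)|.\tag{2.11}$$

For $y=\nu_n$ the term $l=0$ vanishes. Also $|\sin\pi\alpha\nu_n|\le\pi\alpha|y_{n,l}|$ for every $l$, and $b_n^2\le C\nu_n$. So (2.9) follows from (2.6). Since $G$ decays faster than every power, and the points $y_{n,l}$, $l\in\mathbb Z$, are $1$-separated when $\alpha\le1$, (2.10) follows. ∎

## 3 Aliased frequencies

By (2.6), the error depends on the position of the points $\alpha\nu_n$ modulo one. In this section we show that for most $\alpha$ these points are dense enough to force a polynomial error. We then prove an arithmetic result which will yield the exceptional values of $\alpha$. In Propositions 3.1-3.3 we fix $c_*,C_*>0$ and suppose that $c_*/N\le\alpha\le C_*$.

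We use Selberg's minorant [13, Chapter 1], normalized to have mean one. For an arc $I$ and an integer $H\ge2/|I|$, it is a real trigonometric polynomial $\Psi$ of degree at most $H$ with $\Psi\le0$ outside $I$, $\hat\Psi(0)=1$ and $|\hat\Psi(j)|\le3$. Hence, if $I$ contains none of the points $\theta_n$, $M<n\le2M$, then

$$M\le2\,\Big|\sum_{j=1}^H\hat\Psi(j)\sum_{M<n\le2M}\mathbf e(j\theta_n)\Big|.\tag{3.1}$$

**Proposition 3.1.** Suppose that $|\alpha-a/q|\le q^{-2}$, where $\gcd(a,q)=1$, $q\ge N^4$ and $q$ is sufficiently large. Then $\|P\|_\infty\le q^{3k}\operatorname{err}(f)$ for all $f\in\mathcal S(h,N)$.

**Proof.** Let $H=400N$ and $S_j=\sum_{q<n\le2q}\mathbf e(j\alpha\tau_n)$. Since $\tau_{n+r}-\tau_n=rn+\tau_r$, Weyl differencing gives

$$|S_j|^2\le q+2\sum_{r=1}^q\min\{q,\|jr\alpha\|^{-1}\}.$$

The sum of $\min\{q,\|l\alpha\|^{-1}\}$ over any $q$ consecutive integers $l$ is $O(q\log q)$, see [13, Chapter 3]. Each $l\le Hq$ equals $jr$ for at most $H$ pairs $(j,r)$ with $j\le H$. Therefore $\sum_{j\le H}|S_j|^2\le CH^2q\log q$, and

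$$\sum_{j\le H}|S_j|\le CH^{3/2}(q\log q)^{1/2}\le Cq^{7/8}(\log q)^{1/2}<q/6.$$

By (3.1), every arc of length $1/(200N)$ contains some $\alpha\tau_n$ with $q<n\le2q$. As $\alpha\nu_n=\alpha\tau_n+\alpha\gamma+O(1/q)$, every arc of length $1/(100N)$ contains some $\alpha\nu_n$ with $q<n\le 2q$.

So each $\theta$ lies within $1/(25N)$ of such a point which also satisfies $\|\alpha\nu_n\|\ge1/(100N)$. Bernstein's inequality and (2.7) give

$$\|P\|_\infty\le Cq^{2k-1}(\alpha N)^k\operatorname{err}(f)+\tfrac{2\pi}{25}\|P\|_\infty,$$

and the claim follows. ∎

We say that $\alpha$ is *$N$-regular* if $|\alpha-a/q|\le q^{-2}$ for some reduced fraction with $N^4\le q\le N^{20}$. In this case $\|P\|_\infty\le N^{60k}\operatorname{err}(f)$, provided $N$ is large. If $\alpha$ is not $N$-regular, then Dirichlet's theorem gives integers $a$ and $q$ with

$$1\le q<N^4,\qquad|q\alpha-a|\le N^{-20}.\tag{3.2}$$

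The set of such $\alpha\le C_*$ has measure $O(N^{-16})$.

The next result shows that, for regular $\alpha$, the exponent is decided by the points very close to zero.

**Proposition 3.2.** Let $N$ be large and let $\alpha$ be $N$-regular. Suppose that each of the arcs

$$I_j=\Big[\frac j{100N},\frac{j+1}{100N}\Big],\qquad1\le j\le100\log^2N,$$

contains one of the points $\pm\alpha\nu_n$ with $n_0\le n\le M$. Then $\mathcal E(h,N)\ge cM^{1-2k}(\alpha N)^{-k}$.

**Proof.** Let $R=\lfloor\log^2N\rfloor$ and $Q(\theta)=P(\theta)\operatorname{sinc}^R(2\pi N\theta/R)$. This function has exponential type at most $4\pi N$. For real $\theta$ with $|\theta|\ge R/N$,

$$|Q(\theta)|\le(2\pi)^{-R}N^{60k}\operatorname{err}(f)\le\operatorname{err}(f).$$

If $|\theta|\le R/N$, then $|\theta|$ is within $1/(50N)$ of one of the given points. Hence, by (2.7) and Bernstein's inequality,

$$|Q(\theta)|\le CM^{2k-1}(\alpha N)^k\operatorname{err}(f)+\tfrac{4\pi}{50}\|Q\|_\infty.$$

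So $|P(0)|\le\|Q\|_\infty\le CM^{2k-1}(\alpha N)^k\operatorname{err}(f)$, and (2.8) applies. ∎

**Proposition 3.3.** Fix $\delta\in(0,1/4)$. Let $N$ be large and $[\alpha_0,2\alpha_0]\subset[c_*/N,C_*]$. For all $\alpha$ in this interval, outside a set of measure at most $C\alpha_0N^{-\delta}\log^4N$, we have

$$\mathcal E(h,N)\ge cN^{(1-2k)(1+\delta)}(\alpha N)^{-k},\tag{3.3}$$

$$\sum_{n:\ \alpha_0\nu_n\ge c_*}\nu_n^{1-2k}(1+N\|\alpha\nu_n\|)^{-4k/\delta}\le CN^{2-4k+8k\delta}.\tag{3.4}$$

**Proof.** Probabilities and means below refer to the uniform distribution on $[\alpha_0,2\alpha_0]$.

Let $M=\lceil N^{1+\delta}\rceil$ and $H=200N$, and fix one of the arcs in Proposition 3.2. We estimate the mean square of the double sum in (3.1) with $\theta_n=\alpha\nu_n$. The indicator of $[\alpha_0,2\alpha_0]$ is at most $C\operatorname{sinc}^2(\pi(\alpha/\alpha_0-3/2))$, whose Fourier transform is supported in $[-1/\alpha_0,1/\alpha_0]$. So the mean square is at most $C$ times the number of solutions of

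$$|j\nu_n-j'\nu_{n'}|\le1/\alpha_0,\qquad 1\le j,j'\le H,\quad M<n,n'\le2M.$$

Put $u=2n+1$ and $u'=2n'+1$. Since $8\nu_n=u^2+O(1)$, each solution satisfies

$$|ju^2-j'u'^2|\le CH.\tag{3.5}$$

We count in two ways the solutions of (3.5) with given $r=\gcd(u,u')$ and $r'=\gcd(j,j')$.

First fix $(u,u')$. If $(j,j')$ and $(l,l')$ both solve (3.5), then $|jl'-j'l|\,u'^2\le CH^2<M^2$. The two pairs are then proportional, and so they are equal. This gives at most $C(M/r)^2$ solutions.

Next fix $j$. Then (3.5) forces $j'\le5j$, which leaves at most $5j/r'$ values of $j'$. For each of them, $u/u'$ lies in an interval of length $CH/(jM^2)$. Distinct values of $u/u'$ differ by at least $(5M)^{-2}$, and $u/u'$ and $r$ determine $(u,u')$. So there are at most $CH/j$ pairs $(u,u')$. Summing over the multiples $j$ of $r'$ gives at most $C(H/r')^2$ solutions.

The geometric mean of the two bounds is $CMH/(rr')$, so the total number of solutions is at most $CMH\log^2M$. By (3.1) and Chebyshev's inequality, the arc contains no $\alpha\nu_n$ with $M<n\le2M$ with probability at most $CN^{-\delta}\log^2N$. There are $O(\log^2N)$ arcs, and $\alpha$ fails to be $N$-regular with probability $O(N^{-15})$. Proposition 3.2 now gives (3.3).

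We turn to (3.4). If $\alpha_0\nu_n\ge c_*$, then $\|\alpha\nu_n\|\le t$ has probability at most $Ct$. So, except with probability $CN^{-\delta}$, all the terms with $n\le N^{1-2\delta}$ have $\|\alpha\nu_n\|\ge N^{\delta-1}$, and then they contribute $O(N^{-4k})$. The sum of the other terms has mean at most

$$\frac CN\sum_{n>N^{1-2\delta}}n^{2-4k}\le CN^{2-4k+(8k-6)\delta}.$$

Markov's inequality completes the proof. ∎

For $s\ge1$ let $q_s=\operatorname{lcm}(1,\dots,2s)^2$. The elementary bounds $2^s\le\operatorname{lcm}(1,\dots,2s)\le4^{2s}$ give $4^s\le q_s\le e^{6s}$. The next proposition, adapted from [9, Articles 126-129], says that reduction modulo $q_s$ creates no new small triangular numbers.

**Proposition 3.4.** If $j\in\mathbb Z$, $|j|\le s^2/10$ and $j\equiv\tau_n\pmod{q_s}$ for some $n$, then $j$ is a triangular number.

**Proof.** Let $X=\prod_{i=0}^{s-1}2(j-\tau_i)$. Take a prime $p\le2s$, and let $p^r$ be its largest power not exceeding $2s$. Write $v_p$ for the $p$-adic valuation and $v=\min\{v_p,r\}$. Since

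$$2(j-\tau_i)\equiv(n-i)(n+i+1)\pmod{p^{2r}},$$

we have $v_p(2(j-\tau_i))\ge v(n-i)+v(n+i+1)$. The numbers $n-i$ and $n+i+1$ together run through $2s$ consecutive integers. Hence

$$v_p(X)\ge\sum_{l=1}^r\lfloor2s/p^l\rfloor=v_p((2s)!),$$

and so $(2s)!$ divides $X$. On the other hand, the inequality of arithmetic and geometric means gives

$$|X|\le\Big(2|j|+\frac{s^2-1}3\Big)^s\le\Big(\frac{8s^2}{15}\Big)^s<\Big(\frac{2s}e\Big)^{2s}\le(2s)!.$$

Therefore $X=0$. ∎

## 4 Motion planning over a prescribed time

In this section $T>0$ is fixed and $h\to0$. We put

$$\sigma=T/\Theta,\qquad N=N(h)=\lfloor T/h\rfloor-k+1,\qquad\mathcal E_T(h)=\mathcal E(h,N).$$

Then all the inputs in $\mathcal S(h,N)$ stop by time $T$, $\alpha N\le\sigma$ and $\alpha N\to\sigma$.

We first construct the best periods. When $q_s$ divides $1/\alpha$, a high frequency can be aliased to a low one only near the sparse set $\Gamma=\{\tau_j+\gamma:j\ge0\}$. We exploit this by placing zeros of high order on $\Gamma$.

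**Proposition 4.1.** Assume (A2). For each sufficiently large $s$ there is an exact input $g$ on $[0,T/2]$ such that

$$\operatorname{err}(g_h)\le\exp(-10^{-7}\sigma s^2)$$

whenever $h=\Theta/q$ and $q$ is a positive multiple of $q_s$.

**Proof.** By (A2) we can define

$$\Delta(y)=\prod_n\Big(1-\frac{y^2}{\nu_n^2}\Big)\prod_{j\ge0}\Big(1-\frac{y^2}{(\tau_j+\gamma)^2}\Big).$$

We have $\nu_n\sim\tau_n\sim n^2/2$ and $\int_0^\infty\log(1+4|y|^2/t^4)\,dt=2\pi\sqrt{|y|}$. Since $4\pi<13$, it follows that $|\Delta(y)|\le Ce^{13\sqrt{|y|}}$ on $\mathbb C$. By Cauchy's estimate the derivative of $\Delta$ satisfies a bound of the same form. Hence, with $\varrho(y)=\min\{1,\operatorname{dist}(y,\Gamma)\}$,

$$|\Delta(y)|\le C_0\,\varrho(y)\,e^{13\sqrt{|y|}}.$$

Let $K=\lfloor10^{-5}\sigma s\rfloor$, $B=e(14K)^2$, $j_0=\lceil B/\sigma\rceil$ and

$$\Omega(y)=\prod_{j>j_0}\operatorname{sinc}(By/j^2).$$

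The exponential type of $\Omega$ is at most $B/j_0\le\sigma$. For real $y$ all its factors have modulus at most $1$, and those with $j\le14K\sqrt{|y|}$ have modulus at most $1/e$. So $|\Omega(y)|\le\exp(B/\sigma+2-14K\sqrt{|y|})$.

Put $G(y)=\mathbf e(-\sigma y/4)\Delta(y)^K\Omega(y)$. Since $B/\sigma\le0.006\,sK$, we get for large $s$ that

$$|G(y)|\le\varrho(y)^K\exp\big(sK/100-K\sqrt{|y|}\big)\qquad\forall\,y\in\mathbb R.\tag{4.1}$$

The function $\Delta^K\Omega$ is real on $\mathbb R$, even and of type at most $\sigma$. By the Paley-Wiener theorem, $G$ is the transform of a real smooth function $\dot g$ supported in $|t-T/4|\le T/(2\pi)$. As $G(0)=1$ and $G(\nu_n)=0$, the input $g$ is exact on $[0,T/2]$.

Now let $y=\nu_n-lq$ with $l\ne0$. If $|y|\ge s^2/16$, then $K\sqrt{|y|}\ge sK/8+\sqrt{|y|}$.

If $|y|<s^2/16$, then $\nu_n\ge q/2$. So $n\ge c2^s$, and (2.3) gives $y=j+\gamma+O(2^{-s})$ with $j=\tau_n-lq$. For large $s$ we have $|j|\le s^2/10$, and Proposition 3.4 shows that $j$ is triangular. Hence $\varrho(y)\le C2^{-s}\le e^{-s/8}$.

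In both cases (4.1) yields $|G(y)|\le\exp(-sK/10-\sqrt{|y|})$. From (2.9) we get $\operatorname{err}(g_h)\le Ce^{-sK/10}$, which implies the claim. ∎

The term $d/n$ in (2.3) prevents the aliased frequencies from falling exactly on $\Gamma$. We now show that this limits every small sampling period.

**Proposition 4.2.** Assume (A1). There is an absolute constant $C_1$ such that $\mathcal E_T(h)\ge\exp(-C_1\sigma\log^2(1/h))$ for all sufficiently small $h$.

**Proof.** If $\alpha$ is $N$-regular, then Proposition 3.1 and (2.8) give the stronger bound $\mathcal E_T(h)\ge N^{-60k}/2$. So we suppose that (3.2) holds.

Let $f\in\mathcal S(h,N)$ and $Q(y)=P(\alpha y)$. Then $Q$ has exponential type at most $2\pi\sigma$, and $|Q|$ is even and $1/\alpha$-periodic on $\mathbb R$. Let $\Lambda=544\log N$ and define

$$U(z)=2\sigma\Lambda\operatorname{Re}\sqrt{\Lambda^2-\mathrm iz}\quad(\operatorname{Im}z\ge0),\qquad U(\bar z)=U(z).$$

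This function is harmonic off $\mathbb R$ and Lipschitz with constant $\sigma$. On $\mathbb R$ it is even and increases with $|y|$, and

$$U(0)=2\sigma\Lambda^2,\qquad U(y)\ge\sigma\Lambda(\sqrt{|y|}+\Lambda).$$

So $|Q|e^{-U}$ attains its maximum over $\mathbb R$ at some $y_*\in[0,1/(2\alpha)]$. The Phragmén-Lindelöf theorem in each half-plane gives

$$|Q(z)|\le|Q(y_*)|e^{U(z)-U(y_*)+2\pi\sigma|\operatorname{Im}z|}\le|Q(y_*)|e^{8\sigma|z-y_*|}.\tag{4.2}$$

Next we find many aliased frequencies near $y_*$. Put $R=2(\sqrt{y_*}+\Lambda)$ and $K=\lceil33\sigma R\rceil$. Both are $O(\sqrt N)$, and for large $N$ we have $\sigma R\geq1$ and $K\le34\sigma R$. Let $j\ge0$ be the least integer with $\tau_j+\gamma\ge y_*+2$. Then $\tau_j+\gamma-y_*\le\sqrt{2y_*}+C\le R-1$.

For $1\le i\le K$, choose $n_i\equiv j\pmod{2q}$ with $iN^5\le n_i<iN^5+2q$. Then $\tau_{n_i}-\tau_j$ is a positive multiple of $q$ not exceeding $N^{12}$. So (3.2) gives $\|\alpha(\tau_{n_i}-\tau_j)\|\le N^{-8}$. By (2.3), $\nu_{n_i}$ is congruent modulo $1/\alpha$ to a point

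$$y_i=\tau_j+\gamma+d/n_i+O(N^{-7}).$$

For $i\ne l$ we have $|1/n_i-1/n_l|\ge1/(8K^2N^5)\ge cN^{-6}$. Since $d\ne0$, it follows for large $N$ that

$$|y_i-y_l|\ge N^{-7},\qquad|y_i-y_*|\le R,\qquad1\le y_i\le1/\alpha-1.$$

In particular $\|\alpha\nu_{n_i}\|\ge\alpha$, and (2.7) gives $|Q(y_i)|\le N^{12k}\operatorname{err}(f)$.

We now use Hermite's interpolation formula

$$Q(y_*)=\sum_iQ(y_i)\prod_{l\ne i}\frac{y_*-y_l}{y_i-y_l}+\frac1{2\pi\mathrm i}\oint_{|z-y_*|=4R}\frac{Q(z)}{z-y_*}\prod_i\frac{y_*-y_i}{z-y_i}\,dz.$$

By (4.2), the last term has modulus at most $3^{-K}e^{32\sigma R}|Q(y_*)|\le|Q(y_*)|/2$. Therefore

$$|Q(y_*)|\le2K(RN^7)^{K-1}N^{12k}\operatorname{err}(f)\le N^{8K+12k}\operatorname{err}(f).$$

Our choice of $\Lambda$ ensures that $8K\log N\le\sigma\Lambda R/2\le U(y_*)$. Hence

$$|P(0)|\le e^{U(0)}|Q(y_*)|e^{-U(y_*)}\le N^{12k}e^{2\sigma\Lambda^2}\operatorname{err}(f).$$

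The claim follows from (2.8). ∎

We can now prove our main theorem.

**Theorem 4.3.** Fix $T>0$ and $k\ge1$.

1. *Worst periods.* For all small $h$ we have $\mathcal E_T(h)\le Ch^{k-1/2}\log^{1/2}(1/h)$. Along some sequence $h\to0$ we have $\mathcal E_T(h)\ge ch^{k-1/2}\log^{3-6k}(1/h)$.

2. *Typical periods.* For each $\epsilon>0$, the proportion of $h\in[h_0,2h_0]$ for which
$$h^{2k-1+\epsilon}\le\mathcal E_T(h)\le h^{2k-1-\epsilon}$$
tends to one as $h_0\to0$.

3. *Best periods.* Assume (A1) and (A2). There are absolute constants $c_0,C_1>0$ with the following property. For all small $h$,
$$\mathcal E_T(h)\ge\exp\Big(-C_1\frac T\Theta\log^2\frac1h\Big).$$
For every small $h_0$ there is an $h\in[h_0-h_0^{3/2}\Theta^{-1/2},\,h_0]$ such that
$$\mathcal E_T(h)\le\exp\Big(-c_0\frac T\Theta\log^2\frac1h\Big).$$

The upper bounds in parts 1 and 2 hold for $\operatorname{err}(g_h)$, where $g$ is any fixed exact input on $[0,T']$ with $T'<T$.

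**Proof.** *Part 1.* We use (2.10) with $A=2k$. The terms with $\nu_n\le1/(2\alpha)$ have $D_n\ge1/(2\alpha)$ and contribute $O(\alpha^{2k})$. In the other terms, $\nu_n^{1-2k}\le(2\alpha)^{2k-2}\nu_n^{-1}$. Those with $n>1/\alpha$ therefore contribute $O(\alpha^{2k-1})$.

Group the remaining terms according to the multiple $l/\alpha$ nearest to $\nu_n$. Here $1\le l\le C/\alpha$ and $\nu_n\ge l/(2\alpha)$, while $\sum_n(1+|\nu_n-l/\alpha|)^{-2}\le C$. These terms contribute at most $C\alpha^{2k-1}\sum_{l\le C/\alpha}1/l$. This proves the upper bound.

For the lower bound, write $\gamma-1/8=\varepsilon\gamma_1$ with $\varepsilon=\pm1$ and $\gamma_1\ge0$. Let $v$ be a large odd integer and consider the periods given by

$$\frac1\alpha=\frac{v^2}8+\varepsilon\eta,\qquad\log^{-4}v\le\eta\le2\log^{-4}v.$$

Here $N\asymp v^2$ takes at most two values, and $\alpha$ ranges over an interval of length $\asymp N^{-2}\log^{-4}N$. Since the non-regular values have measure $O(N^{-16})$, we can choose $\eta$ so that $\alpha$ is $N$-regular.

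If $i$ is odd and $2n+1=iv$, then (2.3) gives

$$\nu_n=\frac{i^2}\alpha-\varepsilon\big(i^2\eta-\gamma_1+O(1/v)\big).$$

Let $i$ run through the positive odd integers up to $C_2\log^3v$, with $C_2$ a large constant. The numbers $i^2\eta-\gamma_1$ start at a value at most $\eta$, increase in steps of size $O(1/\log v)$, and end above $2\sigma^{-1}\log^2N$. The intervals $\alpha^{-1}I_j$ have length close to $1/(100\sigma)$ and lie within this range. Hence every arc $I_j$ contains one of the points $-\varepsilon\alpha\nu_n$. Proposition 3.2 applies with $M\le Ch^{-1/2}\log^3(1/h)$ and gives the lower bound.

*Part 2.* Let $\alpha_0=h_0/\Theta$. Apply Proposition 3.3 with $N_0=N(h_0)$ in place of $N$ and with $c_*=\min\{1/4,\sigma/2\}$. Since $\mathcal E_T(h)\ge\mathcal E(h,N_0)$ and $\alpha N_0\le2\sigma$, (3.3) gives $\mathcal E_T(h)\ge ch^{(2k-1)(1+\delta)}$.

For the upper bound take $A=4k/\delta$ in (2.10). The terms with $\alpha_0\nu_n<c_*$ have $D_n\ge1/(4\alpha_0)$ and contribute $O(h^{4k})$. In the others, $D_n\ge\|\alpha\nu_n\|/\alpha\ge cN_0\|\alpha\nu_n\|$. So (3.4) gives $\operatorname{err}(g_h)\le Ch^{2k-1-4k\delta}$. It remains to take $\delta$ small.

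*Part 3.* The lower bound is Proposition 4.2. Given $h_0$, let $s=\lfloor\frac1{12}\log(\Theta/h_0)\rfloor$, so that $q_s\le(\Theta/h_0)^{1/2}$. Let $q$ be the least multiple of $q_s$ with $q\ge\Theta/h_0$. Then $h=\Theta/q$ lies in the stated interval, and Proposition 4.1 gives the upper bound. ∎

**Remark 4.4.** Fast convergence does not require inputs that grow as $h\to0$. Assume (A2) and keep $K\ge2$ fixed in the proof of Proposition 4.1. Then $g$ is independent of $s$, and the factor $e^{sK/100}$ in (4.1) can be replaced by a constant. For $h=\Theta/q_s$ we obtain $\operatorname{err}(g_h)=O(e^{-sK/8})=O(h^{K/48})$. So, along these periods, piecewise linear interpolation of one suitable smooth input achieves any prescribed polynomial order.

We have not tried to optimize $c_0$ and $C_1$. The exact constant in part 3 remains open. □

## 5 Motion planning with a prescribed sampling period

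In this section $h$ is fixed, and we ask how much accuracy is gained by allowing more samples. For rational $\alpha$ the set

$$\mathcal R=\{\mathbf e(\pm\alpha(\tau_j+\gamma)):j\ge0\}$$

is finite, and we denote its cardinality by $r$.

**Theorem 5.1.** Fix $k\ge1$ and let $N\to\infty$.

1. If $h/\Theta$ is irrational, then $\mathcal E(h,N)\ge cN^{-12k}$ for infinitely many $N$.

2. For almost every $h>0$ we have $\mathcal E(h,N)=N^{1-3k+o(1)}$.

3. If $h/\Theta$ is rational, $1\notin\mathcal R$ and (A1) holds, then
$$\mathcal E(h,N)=\exp\Big(-(1+o(1))\frac{N\log N}r\Big).$$

**Proof.** *Part 1.* There are infinitely many reduced fractions with $|\alpha-a/q|\le q^{-2}$. Apply Proposition 3.1 with $N=\lfloor q^{1/4}\rfloor$ and use (2.8).

*Part 2.* Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $a_j=\chi((j+1)/N)-\chi(j/N)$. Then $P(0)=1$, and Poisson summation as in (2.11) gives $|P(\theta)|\le C_A(1+N\|\theta\|)^{-A}$ for each $A$. By (2.6),

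$$\mathcal E(h,N)^2\le C_A(\alpha N)^{-2k}\sum_n\nu_n^{1-2k}(1+N\|\alpha\nu_n\|)^{-A}.$$

Fix $\alpha_0$ and $\delta$, and apply Proposition 3.3 with $c_*=\alpha_0\min_n\nu_n$ and $N=2^i$. The measures of the exceptional sets are summable in $i$. By the Borel-Cantelli lemma, almost every $\alpha\in[\alpha_0,2\alpha_0]$ satisfies

$$cN^{1-3k-2k\delta}\le\mathcal E(h,N)\le CN^{1-3k+4k\delta}$$

for all large $N=2^i$. Monotonicity extends this to all large $N$. Since $\alpha_0$ and $\delta$ are arbitrary, the claim follows.

*Part 3.* Write $\alpha=a/q$, $z_n=\mathbf e(-\alpha\nu_n)$ and $P(\theta)=\Pi(\mathbf e(-\theta))$, where $\Pi$ is a real polynomial of degree less than $N$. By (2.3), $\operatorname{dist}(z_n,\mathcal R)=O(1/n)$. Since $1\notin\mathcal R$, those $z_n$ which differ from $1$ stay at a positive distance from $1$.

For the upper bound, let $M=\lfloor N/\log N\rfloor$, $K=\lfloor(N-3M)/r\rfloor$ and

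$$\Pi(z)=\prod_{n\le M,\ z_n\ne1}\frac{(z-z_n)(z-\bar z_n)}{|1-z_n|^2}\prod_{\zeta\in\mathcal R}\Big(\frac{z-\zeta}{1-\zeta}\Big)^K.$$

For large $N$ this is a real polynomial of degree less than $N$ with $\Pi(1)=1$. The terms with $n\le M$ in (2.6) vanish; when $z_n=1$ this is due to the sinc factor. For $n>M$ we have $|\Pi(z_n)|\le C^NM^{-K}$. So $\mathcal E(h,N)\le C^NM^{-K}$, which is the required upper bound.

For the lower bound, let $K=\lceil N/r\rceil$ and let $q'$ be a large fixed multiple of $2q$. For each $\zeta\in\mathcal R$, choose a sign and an integer $j\in[0,2q)$ such that $z_n^{\pm1}\to\zeta$ along $n\equiv j\pmod{2q}$. Attach to $\zeta$ the $K$ nodes

$$z_{n_i}^{\pm1},\qquad n_i=j+q'(K+i),\quad1\le i\le K.$$

By (2.3) and (A1), the distance between the $i$-th and $l$-th of these nodes, $i\neq l$, is at least

$$\alpha\Big(\frac{|d|\,|i-l|}{9q'K^2}-\frac C{(q'K)^2}\Big)\ge\frac{c|i-l|}{K^2},$$

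provided $q'$ and $K$ are large. So the product of the distances from the $i$-th node to the other $K-1$ is at least

$$(c/K^2)^{K-1}(i-1)!\,(K-i)!\ge(c/K)^K.$$

For large $N$, nodes attached to different $\zeta$ are at distance at least $c$ from each other, and all nodes are at distance at least $c$ from $1$. Lagrange interpolation at these $rK\ge N$ nodes, together with (2.7), gives $|\Pi(1)|\le C^NK^K\operatorname{err}(f)$ for every $f\in\mathcal S(h,N)$. Now (2.8) completes the proof. ∎

**Remark 5.2.** Under (A1) the set $\{z_n\}$ is infinite for every $h$. This follows from (2.3) for rational $\alpha$ and from the proof of Proposition 3.1 for irrational $\alpha$. Lagrange interpolation, (2.7) and (2.8) then give $\mathcal E(h,N)>0$ for all $h$ and $N$. Thus no sampled input reproduces the exact transfer of [6]. A modal truncation does not show this obstruction, since any finite set of terms in (2.6) can be cancelled once $N$ is large enough. □

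## 6 Examples

**Example 1.** For a uniform beam we have $\phi=\psi=W=0$. So (2.2) gives

$$\gamma=\frac18+\frac{\rho L}{\pi^2m}>0,\qquad d=-\frac{(\rho L)^2}{\pi^3m^2}\ne0.$$

Hence (A1) and (A2) hold, and all parts of Theorem 4.3 apply, for every $m$ and $J$.

**Example 2.** The experimental beam in [6] has, in SI units, $L=0.5$, $m=0.4$, $\rho(x)=0.11(1+3x)$ and $EI(x)=0.29(1+3x)$. Then $\beta=(11/29)^{1/4}$ is constant, $\psi=0$, $\phi=3/(\beta(1+3x))$, $W=3\phi^2/2$ and $\mu=0.275/\beta$. From (1.5) and (2.2) we get

$$\Theta=\frac{\sqrt{11/29}}{4\pi}\ \mathrm s\approx49.01\ \mathrm{ms},\qquad\gamma=\frac18-\frac1{5\pi^2},\qquad d\approx0.0376.$$

So (A1) and (A2) hold. Since $\gamma$ is irrational, part 3 of Theorem 5.1 applies to every reduced fraction $\alpha=a/q$, and $r$ is twice the number of residues of the triangular numbers modulo $q$.

For the period $h=20$ ms used in [6], the ratio $h/\Theta=0.08\pi\sqrt{29/11}$ is irrational. The least error is therefore bounded below by a fixed power of $1/N$ for infinitely many $N$. For the nearby period $h=2\Theta/5\approx19.60$ ms, the triangular numbers have the residues $0$, $1$ and $3$ modulo $5$. So $r=6$, and the least error is $\exp(-(1+o(1))N\log N/6)$. For $h=\Theta$ it is $\exp(-(1+o(1))N\log N/2)$.

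These are asymptotic statements about the undamped model with the nominal parameters taken as exact. We make no claim about their robustness to damping or to errors in the parameters.

## Appendix A

**Proof of Proposition 2.1.** Put $\omega=\lambda^2$ and $v=S^{1/2}u$. This Liouville-type transformation satisfies $\int\rho u^2dx=\int v^2d\xi$ and turns the ODE in (2.1) into

$$v''''+(Wv')'+W_0v=\lambda^4v\qquad\text{on }[0,\ell].$$

Here $W\in C^2$ is given by (2.2) and $W_0$ is continuous, see [1, Lemmas 2.1 and 2.2].

The vector $Y=(v,\ v'/\lambda,\ v''/\lambda^2,\ (v'''+Wv')/\lambda^3)$ satisfies

$$Y'=(\lambda\mathsf C-\lambda^{-1}W\mathsf E+O(\lambda^{-3}))Y,$$

where $\mathsf C$ is the cyclic shift and $\mathsf E$ has a single non-zero entry, equal to $1$, at position $(3,2)$. The eigenvectors of $\mathsf C$ are $(1,\varsigma,\varsigma^2,\varsigma^3)$ with $\varsigma^4=1$. In this basis $\mathsf C$ becomes $\mathsf D=\operatorname{diag}(\varsigma)$, and $\mathsf E$ has diagonal entries $1/(4\varsigma)$.

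Choose constant off-diagonal matrices $\mathsf X_1$ and $\mathsf X_2$ such that $[\mathsf D,\mathsf X_1]$ is the off-diagonal part of $\mathsf E$ and $[\mathsf D,\mathsf X_2]=\mathsf X_1$. Written in the original coordinates, the column of $\mathsf X_1$ belonging to $\varsigma$ is $(1,-\varsigma,-3\varsigma^2,3\varsigma^3)/(8\varsigma^2)$. The change of variables with matrix $I+\lambda^{-2}W\mathsf X_1+\lambda^{-3}W'\mathsf X_2$ makes the system diagonal up to a continuous remainder $O(\lambda^{-3})$. The diagonal entries are $\kappa-W/(4\kappa)$, where $\kappa=\varsigma\lambda$.

We solve this system by Birkhoff's integral equations [14, §4], integrating each component from an end at which its exponential kernel is bounded. These equations are contractions in the half-strip where $|\operatorname{Im}\lambda|\le1$ and $\operatorname{Re}\lambda$ is large. We obtain four independent solutions $v_\kappa$, analytic in $\lambda$, such that, uniformly in $\xi$,

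$$v_\kappa=\exp\Big(\kappa\xi-\frac1{4\kappa}\int_0^\xi W\Big)\Big(1+\frac W{8\kappa^2}+O(\lambda^{-3})\Big),$$

$$\frac{v_\kappa'}{v_\kappa}=\kappa-\frac W{4\kappa}+O(\lambda^{-2}),\qquad\frac{v_\kappa^{(j)}}{v_\kappa}=\kappa^j(1+O(\lambda^{-2}))\quad(j=2,3).$$

Direct differentiation gives

$$u_x=\beta S^{-1/2}\big(v'-\tfrac12\phi v\big),\qquad(EIu_{xx})_x=S^{1/2}\big(v'''-\tfrac12\phi v''+O(|v|+|v'|)\big).$$

So, after normalization, the two boundary forms at $\xi=0$ take on $v_\kappa$ the values

$$v_\kappa(0)\Big(1-\frac\mu\kappa+\frac{\mu\phi(0)}{2\kappa^2}+O(\lambda^{-3})\Big),\qquad v_\kappa(0)\Big(\kappa-\frac{\phi(0)}2-\frac{W(0)}{4\kappa}+O(\lambda^{-2})\Big).$$

The boundary forms at $\xi=\ell$ are $v_\kappa(\ell)$ and $v_\kappa'(\ell)$.

Expand the $4\times4$ boundary determinant in $2\times2$ minors along the two rows at $\xi=0$. Up to exponentially smaller terms, only two products remain, and they enter with opposite signs. They use the columns $(-\lambda,\pm\mathrm i\lambda)$ at $\xi=0$ and $(\lambda,\mp\mathrm i\lambda)$ at $\xi=\ell$. Without the factors $v_\kappa(0)$, the minor at $\xi=0$ is

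$$(1\pm\mathrm i)\lambda\Big(1+\frac{(1\pm\mathrm i)\mu}\lambda\pm\mathrm i\,\frac{W(0)/4+\mu\phi(0)}{\lambda^2}+O(\lambda^{-3})\Big).$$

Without the factors $v_\kappa(\ell)$, the minor at $\xi=\ell$ is

$$-(1\pm\mathrm i)\lambda\Big(1\pm\mathrm i\,\frac{W(\ell)}{4\lambda^2}+O(\lambda^{-3})\Big).$$

Write the brackets as exponentials, using $(1\pm\mathrm i)^2=\pm2\mathrm i$. The determinant is then a non-vanishing analytic function times

$$\cos\big(\lambda\ell-c_1\lambda^{-1}-c_2\lambda^{-2}\big)+O(\lambda^{-3}).$$

By Rouché's theorem it has exactly one simple zero $\lambda_n$ near $(n+\frac12)\pi/\ell$ for each large $n$, and no other large zeros in the half-strip. This zero is real, because $\lambda_n^4$ is a positive eigenvalue, and its eigenspace is one-dimensional. Moreover,

$$\lambda_n\ell-c_1\lambda_n^{-1}-c_2\lambda_n^{-2}=(n+\tfrac12)\pi+O(n^{-3}).$$

Squaring and using $\nu_n=\ell^2\lambda_n^2/(2\pi^2)$ gives the first claim in (2.3).

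For the second claim, let $\lambda=\lambda_n$ and write an eigenfunction as

$$v=A_+v_{\mathrm i\lambda}+A_-v_{-\mathrm i\lambda}+A_0v_{-\lambda}+A_1v_\lambda/v_\lambda(\ell),$$

where the largest coefficient has modulus one. The boundary conditions give

$$A_\pm e^{\pm\mathrm i\lambda\ell}=-\tfrac12(1\mp\mathrm i)A_1+O(\lambda^{-1}),\qquad A_0=-A_+-A_-+O(\lambda^{-1}).$$

Hence $|A_\pm|\asymp|A_1|\asymp1$, $\int|v|^2d\xi\asymp1$ and $v'''(\ell)=2A_1\lambda^3+O(\lambda^2)$. By (2.1), $u(0)$ and $u_x(0)$ are $O(\lambda^{-1})$, so $\|u\|_{\mathcal H}\asymp1$. Therefore $|(EIu_{n,xx})_x(L)|\asymp\lambda_n^3$ and $b_n\asymp n$. ∎
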